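# Dimension and Conditioning in the Noisy Optimization of Quadratic and Nearly Quadratic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates in noisy black-box optimization are usually given as slopes, which hide the dimension $d$ and the condition number $\kappa$. We determine both dependencies, up to constant factors, for the number of evaluations needed to reach simple regret $\varepsilon$ with probability $3/4$. The objective is convex, the search domain is a ball, and the Hessian stays within a fixed factor $\gamma$ of an unknown matrix. The noise variance is at most the $z$-th power of the simple regret, $z\in\{0,1,2\}$. We take $d$ large and $\varepsilon$ small. The bounds match provided that $\gamma>1$ when $z=0$, and $\varepsilon\ge\exp(-e^{\sqrt d})$ when $z=2$.

We show that (i) for $z=2$ the cost is $d^2L+d^3\log(1+KL/d)$, with $K=\min(\kappa,1/\varepsilon)$ and $L=\log(e/(K\varepsilon))$, which rules out acceleration from $\kappa$ to $\sqrt\kappa$; (ii) explicit formulas also hold for $z=0$ and $z=1$; (iii) for unrestricted $\kappa$ and $\varepsilon\le d^{-2}$, the three costs are $d^{7/3}/\varepsilon^2$, $d^{5/2}/\varepsilon$ and $d^3\log(1/\varepsilon)$. For $z=1$ and $z=2$, the lower bounds already hold for quadratic functions.

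*Keywords:* Noisy optimization, runtime analysis, ill-conditioning, lower bounds

## 1. Introduction

A noisy optimization algorithm minimizes $F(x)=\mathbb E_\omega f(x,\omega)$ from independent evaluations of $f$. When $F$ is ill-conditioned, it can follow noisy gradients slowly, or it can spend evaluations on learning the Hessian. Slopes cannot decide between these options, because the difference lies in factors that depend on the dimension and the eigenvalues.

Astete-Morales et al. (2016) analyzed a Hessian-based algorithm under three noise models. They left these factors open and suggested quasi-Newton estimates as a possible improvement. This paper determines the optimal dependence on the dimension and the condition number in the same three models, over all algorithms.

We first fix the framework and review earlier work. We then explain the main ideas and summarize the results.

### 1.1. Framework

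**Objective functions.** Let $\gamma\ge1$ and $\kappa\in[1,\infty]$. We consider $C^2$ functions $F$ on $\mathbb R^d$ that have a minimizer $x^*$ with $\|x^*\|\le1$ and satisfy, for some unknown symmetric matrix $H$,
$$\kappa^{-1}I\preceq H\preceq I,\qquad \gamma^{-1}H\preceq\nabla^2F(x)\preceq H\quad\text{for all }x.\tag{1}$$
For $\gamma=1$ these are quadratic functions. For $\gamma>1$ they are well-conditioned functions composed with an unknown linear map. We write $F^*=F(x^*)$.

**Noise.** For some $z\in\{0,1,2\}$,
$$\operatorname{Var}f(x,\omega)\le(F(x)-F^*)^z.\tag{2}$$
This covers additive noise ($z=0$), failure counts with a failure-free optimum ($z=1$), and multiplicative noise ($z=2$).

**Criterion.** An algorithm chooses search points $x_1,\dots,x_n$ in $\mathcal D=\{\|x\|\le2\}$, adaptively and possibly at random. It sees one independent evaluation per point and then recommends a point $\tilde x$. It knows $d,\gamma,\kappa,z,\varepsilon$, but neither $H$ nor $F^*$. Let $N_z=N_z(d,\kappa,\varepsilon)$ be the least $n$ for which some algorithm achieves
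$$\mathbb P\big(F(\tilde x)-F^*\le\varepsilon\big)\ge3/4$$
on every problem satisfying Eqs. 1 and 2. Only evaluations are counted. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $\gamma$.

### 1.2. State of the art

For constant variance, the classical rates are due to Fabian (1967), and Spall (2000) developed stochastic Newton methods. Shamir (2013) obtained the order $d^2/\varepsilon^2$ for well-conditioned smooth functions and $d^2/\varepsilon$ for well-conditioned quadratics. Yu et al. (2023) gave the asymptotic dependence on the spectrum for quadratics. Suggala et al. (2024) studied cumulative regret under a condition close to Eq. 1.

Recent work, also with constant variance, shows that unknown geometry increases the cost. Rajaraman and Han (2026) proved a lower bound $d^{5/2}/\varepsilon^2$ at high accuracy for Lipschitz convex functions, by hiding the optimum in a tube around the graph of an unknown linear map. Nguyen and Do (2027) extended this construction to other norms.

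Obozov et al. (2027) proved an upper bound $\tilde O(d^{2+1/\sqrt2}/\varepsilon^2)$ for general convex functions, and $\tilde O(d^{5/2}/\varepsilon^2)$ for certain structured level sets, including ellipsoids. For smooth strongly convex functions, they showed that the cost is proportional to the condition number until the latter reaches $\sqrt d$. That class does not impose the second condition of Eq. 1. They list noise whose variance decreases near the optimum among their open questions.

Decreasing variance was studied by Rolet and Teytaud (2010) for $z=1$ and by Jebalia et al. (2011) for $z=2$. Astete-Morales et al. (2016) treated all three models with one algorithm, starting near the optimum. Their slope $-2/3$ for $z=0$ uses a third-order expansion, which we do not assume. Zhan et al. (2025) gave cumulative regret upper bounds under vanishing noise. To our knowledge, matching bounds in $(d,\kappa,\varepsilon)$ were not available for $z=1$ or $z=2$, even for quadratics.

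### 1.3. Motivation & key ideas

#### 1.3.1. How accurately should the Hessian be known?

Our algorithm learns the Hessian only well enough to leave a residual condition number $\Lambda$. Stochastic gradient steps do the remaining work. Learning the shape at a coarser scale than the target accuracy is also the strategy of Obozov et al. (2027). Here the best $\Lambda$ depends on the noise model, and the resulting cost is optimal up to a constant.

#### 1.3.2. Why no algorithm can do better

The hard functions have the form $a\|u-Bw\|^2+b\|w-\theta\|^2$, with $b\ll a$. Locating $\theta$ efficiently requires moving along the valley $u=Bw$, and hence knowing $B$ in many directions. The hidden linear map, and the comparison of Fisher information about $B$ and $\theta$, come from Rajaraman and Han (2026). Setting aside the directions already learned appears there and in Nguyen and Do (2027).

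Under multiplicative noise, one evaluation near the valley can carry arbitrarily large Fisher information. We therefore measure information in a norm that changes during the run. An auxiliary observer maintains a matrix $\Sigma$ describing the uncertainty about $B$, and halves its determinant whenever a randomized test finds a search point unexpectedly close to the valley. In the norm given by $\Sigma$, an evaluation brings $O(1)$ information, while a halving consumes order $d^2$. Shrinking order $d$ directions by a constant factor thus costs order $d^3$ evaluations, at every scale.

A second argument, based on rotations, limits progress on $\theta$ in the remaining directions. Both arguments integrate by parts as in the van Trees inequality (Gill and Levit, 1995).

### 1.4. Summary of results

Put
$$K=\min(\kappa,1/\varepsilon),\qquad L=\log\frac e{K\varepsilon},\qquad
X=\begin{cases}\big(d(K\varepsilon)^{2-z}\big)^{1/(3-z)}&z\le1,\\ d/L&z=2,\end{cases}$$
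and let $\Lambda=\min\{K,\max\{1,X\}\}$. Define
$$\mathcal C_0=\frac{d^2\Lambda}{\varepsilon^2},\qquad \mathcal C_1=\frac{d^2\Lambda}{\varepsilon},\qquad \mathcal C_2=d^2L+d^3\log\Big(1+\frac{KL}d\Big).\tag{3}$$

We prove that $N_z\asymp\mathcal C_z$ for every $\kappa$, for $d$ above a constant and $\varepsilon$ below a constant. The lower bound for $z=0$ needs $\gamma>1$. The upper bound for $z=2$ needs $\varepsilon\ge\exp(-e^{\sqrt d})$; for smaller $\varepsilon$ it loses a factor $O(\log\log(1/\varepsilon)/\sqrt d)$.

## 2. The Lagged Metric Algorithm

Section 2.1 presents the algorithm in terms of two routines. Section 2.2 defines them and proves their properties.

### 2.1. General framework

**Definition 2.1 ($\mu$-metric).** *For $0<\mu\le1$, a symmetric matrix $A$ is a $\mu$-metric if*
$$H+\mu I\preceq A\preceq2\gamma(H+\mu I).$$

The matrix $2I$ is a $1$-metric. The routine METRIC halves $\mu$, and the routine DESCENT halves the bound $\eta$ on the simple regret. Their confidence parameters $\ell$ are chosen in Section 3.1.

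**Algorithm 1.** Lagged Metric Algorithm.

1. Set $x\leftarrow0$, $A\leftarrow2I$, $\mu\leftarrow1$ and $J=\lceil\log_2(1/\varepsilon)\rceil$.
2. For $j=0,\dots,J-1$:
   - Set $\eta=2^{-j}$ and $K_\eta=\min(\kappa,1/\eta)$.
   - If $\mu K_\eta\ge2\Lambda$, set $A\leftarrow\text{METRIC}(x,A,\mu,\ell)$ and then $\mu\leftarrow\mu/2$.
   - Set $x\leftarrow\text{DESCENT}(x,A,\mu,\eta,\ell)$.
3. Recommend $x$.

Both routines use rescaled coordinates at a level $\nu\le1$. Let
$$\varphi(\xi)=\big(F(x+\sqrt\nu A^{-1/2}\xi)-F^*\big)/\nu,$$
and let $Y(\xi)$ be a fresh evaluation at the same point, divided by $\nu$. Its mean is $\varphi(\xi)$ plus a constant, and its variance is at most $\nu^{z-2}\varphi(\xi)^z$.

If $A$ is a $\mu$-metric, then $0\preceq\nabla^2\varphi\preceq I$. Hence $\|\nabla\varphi\|^2\le2\varphi$, and
$$\varphi(\xi+v)\le2\varphi(\xi)+\|v\|^2.\tag{4}$$
We also use the smoothing identity of Flaxman et al. (2005). For $v$ uniform in the unit ball and $s$ uniform on the unit sphere,
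$$\nabla_\xi\,\mathbb E\varphi(\xi+hv)=\frac dh\,\mathbb E[\varphi(\xi+hs)s].\tag{5}$$

### 2.2. The two routines

**Routine 1.** METRIC$(x,A,\mu,\ell)$, at level $\nu=\mu$. Let $\beta=1/(8\gamma^2)$.

1. Draw $\lceil C(d+\ell)\rceil$ blocks of $\lceil Cd^2\mu^{z-2}\rceil$ independent triples $(s,s',D)$. Here $s,s'$ are independent uniform unit vectors and
$$D=Y\big(\tfrac{s+s'}2\big)-Y\big(\tfrac{s-s'}2\big)-Y\big(\tfrac{s'-s}2\big)+Y\big(-\tfrac{s+s'}2\big).$$
2. Fix a $1/4$-net of the unit sphere with at most $9^d$ points. For each $v$ in it, let $\hat g_v$ be the median of the block averages of $d^2D\langle s,v\rangle\langle s',v\rangle$.
3. Find a symmetric $\hat G\succeq-\beta I$ with $|v^\top\hat Gv-\hat g_v|\le\beta/4$ on the net. Return
$$A'=\gamma A^{1/2}(\hat G+\beta I)A^{1/2}+\tfrac\mu2I.$$
If there is no such $\hat G$, return $A$.

Steps 2 and 3 form a directional median-of-means estimator (Lugosi and Mendelson, 2019). As written, they take time exponential in $d$.

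**Property 2.1.** *Suppose that $A$ is a $\mu$-metric and $F(x)-F^*\le\mu$. Then METRIC uses at most $Cd^2(d+\ell)\mu^{z-2}$ evaluations, and it returns a $\mu/2$-metric with probability at least $1-e^{-\ell}$.*

**Proof:** Applying Eq. 5 twice shows that $G=d^2\mathbb E[Dss'^\top]$ is an average of Hessians of $\varphi$. Thus $H/\gamma\preceq A^{1/2}GA^{1/2}\preceq H$.

By Eq. 4, $\varphi\le3$ on the unit ball, so $\mathbb E[D^2\mid s,s']\le72\mu^{z-2}$. The variable averaged in Step 2 therefore has mean $v^\top Gv$ and second moment at most $72d^2\mu^{z-2}$. By Chebyshev's inequality, each block average is within $\beta/4$ of its mean with probability at least $3/4$. Hoeffding's inequality and a union bound give the same accuracy for all the medians, with probability at least $1-e^{-\ell}$.

On this event $G$ is feasible in Step 3, and $|v^\top(\hat G-G)v|\le\beta/2$ on the net. Hence $\|\hat G-G\|_{\rm op}\le\beta$, and
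$$H+\tfrac\mu2I\preceq A'\preceq\gamma H+2\gamma\beta A+\tfrac\mu2I\preceq(\gamma+\tfrac12)H+\mu I\preceq2\gamma(H+\tfrac\mu2I).\qquad\square$$

**Routine 2.** DESCENT$(x,A,\mu,\eta,\ell)$, at level $\nu=\eta$. Set
$$R^2=12\gamma^2\mu K_\eta,\quad V=600\eta^{z-2},\quad\tau=60RV\sqrt d,\quad\alpha=\frac1{30d^2V},\quad T=\Big\lceil CR^2Vd^2\Big(1+\frac\ell{\sqrt d}\Big)\Big\rceil.$$
Let $\mathcal K=\{\xi:\|\xi\|\le R,\ \|x+\sqrt\eta A^{-1/2}\xi\|\le1\}$ and $\xi_1=0$. For $t=1,\dots,3T$:

1. Set $\bar\xi_t=(\xi_1+\dots+\xi_t)/(T+t)$ and draw a uniform unit vector $s_t$.
2. Compute $D_t=2\big(Y(\bar\xi_t+s_t/4)-Y(\bar\xi_t-s_t/4)\big)$, and let $\tilde D_t$ be $D_t$ clipped to $[-\tau,\tau]$.
3. Set $g_t=d\tilde D_ts_t$, and let $\xi_{t+1}$ be the projection of $\xi_t-\alpha g_t$ on $\mathcal K$.

Return $x+\sqrt\eta A^{-1/2}\bar\xi_{3T}$.

Evaluating gradients at the running average is the anytime online-to-batch scheme of Cutkosky (2019). Here it keeps the search points in the region where the noise is small.

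**Property 2.2.** *Suppose that $A$ is a $\mu$-metric, $\mu K_\eta\ge1$, $\|x\|\le1$ and $F(x)-F^*\le\eta$. Then DESCENT uses at most*
$$Cd^2(1+\ell/\sqrt d)\,\mu K_\eta\,\eta^{z-2}$$
*evaluations. Its output lies in the unit ball and has simple regret at most $\eta/2$ with probability at least $1-2e^{-\ell}$.*

**Proof:** Let $v=x^*-x$. Eq. 1 gives $v^\top Hv\le2\gamma\eta$ and $\|v\|^2\le\min(4,2\gamma\kappa\eta)\le4\gamma\eta K_\eta$. Thus $v^\top Av\le\eta R^2$, and the minimizer $\xi^*=A^{1/2}v/\sqrt\eta$ of $\varphi$ belongs to $\mathcal K$.

Let $\bar\varphi$ be the average of $\varphi$ over balls of radius $1/4$, so that $\varphi\le\bar\varphi\le\varphi+1/32$. Put $\psi=\bar\varphi-\bar\varphi(\xi^*)$ and $\bar\xi_0=0$. By convexity,
$$(T+t)\psi(\bar\xi_t)\le(T+t-1)\psi(\bar\xi_{t-1})+\langle\nabla\psi(\bar\xi_t),\xi_t-\xi^*\rangle.\tag{6}$$

Call $t$ *safe* if $\varphi(\bar\xi_i)\le3$ for all $i\le t$. This is determined before $s_t$ is drawn. At safe times, Eq. 4 gives $\mathbb E_t[D_t^2\mid s_t]\le V$, where $\mathbb E_t$ conditions on the past. We split $\sum_{i\le t}\langle\nabla\psi(\bar\xi_i),\xi_i-\xi^*\rangle$ into three parts and bound them for all safe $t$ at once.

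- *Clipping bias.* By Eq. 5, $\mathbb E_i[dD_is_i]=\nabla\psi(\bar\xi_i)$. Clipping changes the mean of $D_i$ given $s_i$ by at most $V/\tau$. Since $\|\xi_i-\xi^*\|\le2R$, each bias term is at most $2R\sqrt d\,V/\tau=1/30$. Their sum is at most $T/10$.

- *Fluctuations.* The martingale differences $\langle\mathbb E_ig_i-g_i,\xi_i-\xi^*\rangle$ are bounded by $4Rd\tau$ and have conditional variance at most $4R^2dV$. By Freedman's inequality (Freedman, 1975), with probability at least $1-e^{-\ell}$ all their partial sums are at most
$$\sqrt{24TR^2dV\ell}+160R^2d^{3/2}V\ell.$$

- *Gradient steps.* Expanding $\|\xi_i-\alpha g_i-\xi^*\|^2$ gives $\sum\langle g_i,\xi_i-\xi^*\rangle\le R^2/(2\alpha)+\frac\alpha2\sum\|g_i\|^2$. Apply $e^y\le1+2y$ to $y=\|g_i\|^2/(d\tau)^2\in[0,1]$, and use Markov's inequality. With probability at least $1-e^{-\ell}$, the sum of $\|g_i\|^2$ over safe times is at most $6Td^2V+d^2\tau^2\ell$. This part is then at most $15R^2d^2V+T/10+60R^2dV\ell$.

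If the constant in $T$ is large enough, the three parts total at most $T/2$. On this event, summing Eq. 6 gives, for safe $t$,
$$\varphi(\bar\xi_t)\le\frac{49}{32}\cdot\frac T{T+t}+\frac1{32}\le2.$$
Convexity then gives $\varphi(\bar\xi_{t+1})\le2+\varphi(\xi_{t+1})/T\le2+2R^2/T\le3$. Since $t=1$ is safe, all times are safe, and $\varphi(\bar\xi_{3T})\le53/128<1/2$. $\square$

## 3. Convergence Rates and Their Optimality

Section 3.1 bounds the cost of Algorithm 1, and Section 3.2 proves the matching lower bounds. Section 3.3 draws the consequences.

### 3.1. Rates for various noise models

**Theorem 3.1 (Upper bounds).** *For all $d\ge1$, $\gamma\ge1$, $\kappa\in[1,\infty]$ and $0<\varepsilon\le1/2$,*
$$N_0\le C\,\mathcal C_0,\qquad N_1\le C\,\mathcal C_1,\qquad N_2\le C\,\mathcal C_2\Big(1+\frac{\log(12J)}{\sqrt d}\Big),$$
*where $J=\lceil\log_2(1/\varepsilon)\rceil$. In particular, $N_2\le C\,\mathcal C_2$ if $\varepsilon\ge\exp(-e^{\sqrt d})$.*

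**Proof:** The quantity $K_\eta$ at most doubles from one iteration to the next. By induction, $1\le\mu K_\eta<2\Lambda$ at each call of DESCENT. At every call of either routine we have $\eta\le\mu$, $A\succeq\mu I$ and $\|x\|\le1$, so all search points lie in $\mathcal D$.

Initially $F(0)-F^*\le1$. As long as the calls succeed, Properties 2.1 and 2.2 apply in turn, and the final simple regret is at most $2^{-J}\le\varepsilon$. METRIC is called with $\mu=1,1/2,\dots$, always with $\mu\ge2\Lambda/K$. There are thus at most $\log_2(K/\Lambda)$ such calls.

*Case $z\le1$.* Take $\ell=3+J-j$ in DESCENT and $\ell=3+\log_2(\mu K/\Lambda)$ in METRIC. The failure probability is at most $3\sum_{i\ge4}e^{-i}<1/4$. Counted backwards from the last call of each routine, $\ell$ grows linearly while $\eta^{z-2}$ or $\mu^{z-2}$ decays geometrically. Hence DESCENT costs at most $Cd^2\Lambda\varepsilon^{z-2}$ in total. METRIC is used only if $\Lambda<K$, in which case $\Lambda\ge X$. Its total cost is at most a constant times
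$$d^3(\Lambda/K)^{z-2}=d^2\Lambda\varepsilon^{z-2}(X/\Lambda)^{3-z},\tag{7}$$
which is then at most $\mathcal C_z$.

*Case $z=2$.* Take $\ell=\log(12J)$ throughout, so that the failure probability is at most $1/4$. The iterations with $2^j<\Lambda$ contribute at most $2\Lambda$ to $\sum\mu K_\eta$. There are at most $C(L+\log(K/\Lambda))$ other iterations, each contributing at most $2\Lambda$. Since $\Lambda\le d$, the total cost is at most
$$C(1+\ell/\sqrt d)\big(d^2\Lambda L+d^3\log(K/\Lambda)\big).$$
For $\Lambda=K$, $d/L$ and $1$, the last factor equals $d^2KL$, $d^3+d^3\log(KL/d)$ and $d^2L+d^3\log K$ respectively. Each is at most $C\,\mathcal C_2$ in its range. $\square$

### 3.2. Lower bounds for all algorithms

**Theorem 3.2 (Lower bounds).** *Let $z\in\{0,1,2\}$ and $\gamma\ge1$, with $\gamma>1$ if $z=0$. There are $c,d_0,\varepsilon_0>0$, depending only on $\gamma$, such that*
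$$N_z\ge c\,\mathcal C_z\qquad\text{for all }d\ge d_0,\ 0<\varepsilon\le\varepsilon_0,\ \kappa\in[1,\infty].$$
*This holds even if $F^*$ is known. For $z=2$, it holds even if the search points may lie anywhere in $\mathbb R^d$.*

**General organization of the proof:** We fix an algorithm making $n$ evaluations and draw $F$ at random, with $F^*=0$. We show that $F(\tilde x)>\varepsilon$ with probability at least $1/2$ when $n$ is too small. Steps 1 to 4 treat functions with a hidden valley, using the lemmas of Appendix B. Step 5 treats well-conditioned functions, and Step 6 chooses the parameters. We write $x_{n+1}=\tilde x$ and $q_t=F(x_t)$.

**Proof:**

**Step 1: the problems.** An evaluation with mean $q$ is Gaussian with variance $1$ if $z=0$, Poisson if $z=1$, and $q$ times a standard exponential variable if $z=2$. Its variance is $q^z$, and its Fisher information about $q$ is $q^{-z}$.

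Let $m=\lfloor d/2\rfloor$ and $m'=d-m$, and write $x=(u,w)\in\mathbb R^{m'}\times\mathbb R^m$. Put $b=90/K$, and let $a$ satisfy $b\le a\le1/30$. Draw $B\in\mathbb R^{m'\times m}$ from the density of Lemma B.1, so that $\|B\|_{\rm op}\le1$. Independently, let
$$\theta=\sum_{j=1}^S\rho_j\theta_j,\qquad\rho_j=4^{1-j}\rho,$$
where the $\theta_j$ are independent uniform unit vectors of $\mathbb R^m$.

- For $z\le1$, take $S=1$ and $b\rho^2=10\varepsilon$.
- For $z=2$, take $\rho=1/3$ and $S=1+\lfloor\log_{16}(1/(K\varepsilon))\rfloor\ge L/4$.

In both cases $\rho\le1/3$ and $b\rho_S^2\ge10\varepsilon$. With $r=u-Bw$ and $Q(x)=a\|r\|^2+b\|w\|^2$, define
$$F(x)=a\|r\|^2+b\chi\|w-\theta\|^2+b(1-\chi)(\|w\|^2+\|\theta\|^2).\tag{8}$$
For $z\ge1$ we take $\chi=1$, so $F$ is quadratic. For $z=0$ we take $\chi=\zeta(s_0Q(x)/(b\rho^2))$. Here $\zeta$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and $s_0\le1$ is a small constant.

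The function $F$ is nonnegative and vanishes at $(B\theta,\theta)$, which lies in the unit ball. Moreover $\frac{2b}3I\preceq\nabla^2Q\preceq6aI$. For $z\ge1$, Eq. 1 therefore holds with $H=\nabla^2Q$.

For $z=0$, use the coordinates $\xi=(\sqrt a\,r,\sqrt b\,w)/(\sqrt b\,\rho)$. Then
$$F/(b\rho^2)=\|\xi\|^2+1-2\zeta(s_0\|\xi\|^2)\langle\xi,(0,\theta_1)\rangle.$$
The Hessian of the last term has operator norm $O(\sqrt{s_0})$, uniformly in $d$. Let $c_0=(\gamma-1)/(\gamma+1)$. For $s_0$ small enough, $\nabla^2F$ lies between $(1-c_0)\nabla^2Q$ and $(1+c_0)\nabla^2Q$, and Eq. 1 holds with $H=(1+c_0)\nabla^2Q$.

In all cases, decreasing $s_0$ if necessary,
$$F\ge a\|r\|^2,\qquad\|\partial_rF\|\le4a\|r\|.\tag{9}$$

**Step 2: the observer.** The observer is used only in the analysis and tells the algorithm nothing. It holds an $m\times m$ matrix $\Sigma$, initially $\delta_0I$, where $\delta_0\le1$ is a constant fixed below. Let
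$$h(s)=1\ \ (s\le1),\qquad h(s)=\cos^2\tfrac{\pi(s-1)}2\ \ (1\le s\le2),\qquad h(s)=0\ \ (s\ge2).$$

Each search point is *marked* independently with probability $p=a^{2-z}$, and $x_{n+1}$ is always marked. At a marked point with $w\ne0$, before the evaluation, the observer makes a test that is positive with probability $h(\|r\|^2/w^\top\Sigma w)$. After a positive test it sets
$$\Sigma\leftarrow\Sigma-\frac{\Sigma ww^\top\Sigma}{2w^\top\Sigma w}\tag{10}$$
and tests again. It stops at the first negative test.

Let $M$ be the total number of positive tests. Lemma B.2 gives an absolute constant $C_1\ge1$ such that
$$\mathbb EM\le C_1\Big(\delta_0m+\frac{1+np}{d^2}\Big).\tag{11}$$
We fix $\delta_0=1/(400C_1)$.

Let $\Sigma_t$ be the matrix after the tests at time $t$, and call $t$ *regular* if $\|r_t\|^2\ge w_t^\top\Sigma_tw_t$. Marked times are regular. A time with $\|r_t\|^2<w_t^\top\Sigma_{t-1}w_t$ produces a positive test whenever it is marked. The expected number of irregular times is therefore at most $\mathbb EM/p$.

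Now choose $\delta$ with $b/a\le\delta\le\delta_0/2$. Starting from $U_0=\{0\}$, let $U_t=U_{t-1}+\mathbb Rw_t$ if
$$w_t^\top\Sigma_tw_t<\delta\operatorname{dist}(w_t,U_{t-1})^2,$$
and let $U_t=U_{t-1}$ otherwise. At regular times,
$$\|r_t\|^2\ge\delta\operatorname{dist}(w_t,U_t)^2.\tag{12}$$

Let the columns of $W$ be the $k'=\dim U_{n+1}$ inserted vectors. Since $\Sigma_t$ decreases, Hadamard's inequality gives $\det(W^\top\Sigma_{n+1}W)\le\delta^{k'}\det(W^\top W)$. Fischer's inequality, for the splitting $U_{n+1}\oplus U_{n+1}^\perp$, then gives $\det\Sigma_{n+1}\le\delta^{k'}\delta_0^{m-k'}$. Each use of Eq. 10 halves the determinant, so
$$\dim U_{n+1}\cdot\log_2(\delta_0/\delta)\le M.\tag{13}$$

**Step 3: information about $\theta$.** Fix a scale $j$ and put $\vartheta_j=\sum_{i\ge j}\rho_i\theta_i$. Then $\frac23\rho_j\le\|\vartheta_j\|\le\frac43\rho_j$. Given $B$, $\theta_1,\dots,\theta_{j-1}$ and $\|\vartheta_j\|$, the vector $\vartheta_j$ is uniform on a sphere.

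Let $V_t=U_t+\mathbb R(\theta-\vartheta_j)$, and let $P_t$ be the orthogonal projection on $V_t^\perp$. Thus $P_t\theta=P_t\vartheta_j$. With $k=\lfloor m/20\rfloor$, define the event
$$\mathcal G_t=\{\dim V_t\le k,\ \|P_t\vartheta_j\|^2\ge\|\vartheta_j\|^2/2\}.$$

At a regular time, Eq. 12 and $a\delta\ge b$ give $a\|r_t\|^2\ge b\|P_tw_t\|^2$. Eq. 8 then yields $q_t\ge\frac b2\|P_t\theta\|^2$. Hence
$$q_t\ge b\|\vartheta_j\|^2/4>\varepsilon\qquad\text{on }\mathcal G_t,\text{ for regular }t.\tag{14}$$
The time $n+1$ is regular, so it suffices to find a scale $j$ with $\mathbb P(\mathcal G_{n+1})\ge1/2$.

We have $\nabla_\theta F=2b(\theta-\chi w)$. Apply Lemma B.3 conditionally, and then Jensen's inequality. This gives
$$\mathbb P(\mathcal G_{n+1}^c)\le\mathbb P(\dim U_{n+1}\ge k)+\frac{2(k+\sqrt{I_j})}{m-k},\tag{15}$$
where
$$I_j=\mathbb E\sum_{t\le n}\mathbf 1_{\mathcal G_t}\,\iota_t,\qquad\iota_t=4b^2\chi_t^2\,q_t^{-z}\,\|P_t\vartheta_j\wedge P_tw_t\|^2.$$
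Here $\|v\wedge v'\|^2=\|v\|^2\|v'\|^2-\langle v,v'\rangle^2$. In particular,
$$\|P_t\vartheta_j\wedge P_tw_t\|\le\|\vartheta_j\|\min(\|P_tw_t\|,\|w_t-\theta\|).$$

*Case $z\le1$.* For $z=0$, the condition $\chi_t\ne0$ forces $a\|r_t\|^2+b\|w_t\|^2\le C\varepsilon$. For $z=1$, we have $q_t=a\|r_t\|^2+b\|w_t-\theta\|^2$. In both cases $b\rho^2=10\varepsilon$, and Eq. 12 gives
$$\iota_t\le C\varepsilon^{2-z}\ \text{ always},\qquad\iota_t\le C\varepsilon^{2-z}\frac b{a\delta}\ \text{ at regular times}.\tag{16}$$
Since $p\ge\varepsilon^{2-z}$,
$$I_1\le C\Big(n\varepsilon^{2-z}\frac b{a\delta}+\mathbb EM\Big).\tag{17}$$

*Case $z=2$.* Here $p=1$, so all times are regular and $\iota_t\le4b^2\|\vartheta_j\|^2/(a\delta q_t)$. For a given $t$, Eq. 14 shows that only scales with $\|\vartheta_j\|^2\le4q_t/b$ contribute. As $\|\vartheta_{j+1}\|\le\|\vartheta_j\|/2$, the sum of $\|\vartheta_j\|^2$ over these scales is at most $16q_t/(3b)$. Thus $\sum_jI_j\le22nb/(a\delta)$, and some scale satisfies
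$$I_j\le\frac{88\,nb}{a\delta L}.\tag{18}$$

**Step 4: the bound for a hidden valley.** Suppose that $np\le cd^3\log(\delta_0/\delta)$, with $c$ small and $d$ large. Eq. 11 gives $\mathbb EM\le\frac k5\log_2(\delta_0/\delta)$. By Eq. 13 and Markov's inequality, $\mathbb P(\dim U_{n+1}\ge k)\le1/5$. If also $I_j\le(m/20)^2$, Eq. 15 gives $\mathbb P(\mathcal G_{n+1}^c)\le1/5+4/19<1/2$.

Using Eq. 17 with $\delta=\delta_0/2$, and Eq. 18, we conclude that
$$N_z\ge c\min\Big\{d^3a^{z-2},\ d^2\frac ab\,\varepsilon^{z-2}\Big\}\qquad(z\le1,\ b/a\le\delta_0/2),\tag{19}$$
$$N_2\ge c\min\Big\{d^3\log\frac{\delta_0}\delta,\ d^2\frac{a\delta}bL\Big\}\qquad(b/a\le\delta\le\delta_0/2).\tag{20}$$

**Step 5: well-conditioned functions.** We show that, already for $\kappa=1$,
$$N_z\ge cd^2\varepsilon^{z-2}\quad(z\le1),\qquad N_2\ge cd^2\log(e/\varepsilon)\ge cd^2L.\tag{21}$$

For $z\le1$, use Eq. 8 without the block $u$, so that $m=d$, $w=x$ and $r=0$. Take $b=1/2$ if $z=1$, and $b=1/(2+2c_0)$ if $z=0$. Keep $S=1$ and $b\rho^2=10\varepsilon$. Eq. 1 holds with $H=I$, and $\rho\le1$ for small $\varepsilon$.

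Apply Lemma B.3 with $k=1$, $V_t=\{0\}$ for $t\le n$, and $V_{n+1}=\mathbb R\tilde x$. The first bound of Eq. 16 still holds, so the information in that lemma is at most $Cn\varepsilon^{2-z}$. If $n\le cd^2\varepsilon^{z-2}$, then $\mathcal G_{n+1}$ has probability at least $1/2$. On this event, $F(\tilde x)\ge b\|P_{n+1}\theta\|^2\ge5\varepsilon$.

For $z=2$, take $F(x)=\frac12\|x-B\|^2$, where $B$ is a $d\times1$ matrix drawn as in Lemma B.1. This has the form $a\|u-Bw\|^2$ with $u=x$, $w=1$ and $a=1/2$, so Lemma B.2 applies with $m=1$. By Markov's inequality, $M\le C(1+n/d^2)$ with probability at least $1/2$. The time $n+1$ is regular, so $F(\tilde x)\ge\frac12\delta_02^{-M}$. This proves the second part of Eq. 21 for $\varepsilon\le\varepsilon_0$.

**Step 6: choice of the parameters.** Let $C_2$ be a large constant.

*Case $z\le1$.* If $\Lambda\le C_2$, Eq. 21 suffices. Otherwise take $a=\Lambda/(30K)$, so that $a/b=\Lambda/2700\ge2/\delta_0$. Now $X\ge\Lambda$, and by the identity in Eq. 7 both terms of Eq. 19 are at least $c\,\mathcal C_z$.

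*Case $z=2$.* If $K\le C_2$, then $\mathcal C_2\le(1+C_2)d^2L$, and Eq. 21 suffices. Otherwise take
$$a=\frac1{30},\qquad y=\min(KL/d,K),\qquad\delta=\frac{\delta_0}{2\sqrt{1+y}}.$$
Then $\delta\ge2700/K=b/a$ if $C_2$ is large enough. Since $y/\sqrt{1+y}\ge\log(1+y)$, Eq. 20 gives $N_2\ge cd^3\log(1+y)$. Finally, $\log(1+KL/d)\le\log(1+y)+L/d$. Together with Eq. 21, this gives $N_2\ge c\,\mathcal C_2$. $\square$

### 3.3. Application: the cost of ill-conditioning

Table 1 expands Eq. 3. In the first column of results, Algorithm 1 never estimates the Hessian. In the second it removes part of the ill-conditioning, and in the third it removes all but a constant factor.

**Table 1.** Order of $N_z$, under the assumptions of Theorem 3.2 and with $\varepsilon\ge\exp(-e^{\sqrt d})$ for $z=2$.

| $z$ | $X$ | $X\ge K$ | $1\le X\le K$ | $X\le1$ |
|---|---|---|---|---|
| 0 | $(dK^2\varepsilon^2)^{1/3}$ | $d^2K/\varepsilon^2$ | $d^{7/3}K^{2/3}/\varepsilon^{4/3}$ | $d^2/\varepsilon^2$ |
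| 1 | $(dK\varepsilon)^{1/2}$ | $d^2K/\varepsilon$ | $d^{5/2}K^{1/2}/\varepsilon^{1/2}$ | $d^2/\varepsilon$ |
| 2 | $d/L$ | $d^2KL$ | $d^3\log(eKL/d)$ | $d^2L+d^3\log K$ |

**Corollary 3.3.** *Under the assumptions of Table 1, the following hold.*

*(i) No acceleration. If $\varepsilon\le\kappa^{-2}$ and $\kappa\log(1/\varepsilon)\le d$, then*
$$N_2\asymp d^2\kappa\log(1/\varepsilon).$$

*(ii) Unrestricted conditioning. If $\kappa\ge1/\varepsilon$ and $\varepsilon\le d^{-2}$, then*
$$N_0\asymp\frac{d^{7/3}}{\varepsilon^2},\qquad N_1\asymp\frac{d^{5/2}}\varepsilon,\qquad N_2\asymp d^3\log\frac1\varepsilon.$$

**Proof:** In (i), $K=\kappa$, $L\asymp\log(1/\varepsilon)$ and $KL\le Cd$. In (ii), $K=1/\varepsilon$ and $L=1$. Substitute in Eq. 3. $\square$

**Remark.** Without noise, a quadratic is determined by $O(d^2)$ values. Accelerated gradient descent with central differences minimizes it using $O(d\sqrt\kappa\log(1/\varepsilon))$ values. Corollary 3.3 shows that multiplicative noise removes both advantages.

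The cubic lower bound in (ii) applies to every class that contains these quadratics. By contrast, when observations have bounded second moment, the coefficient of $1/\varepsilon^2$ is subcubic in $d$, up to logarithms, for all convex functions (Obozov et al., 2027).

## 4. Conclusion and further work

For the functions of Eq. 1, and within the ranges stated above, we have determined the number of evaluations needed as a function of dimension, conditioning and accuracy. One algorithm attains it in all three noise models, with parameters that depend on the model.

The lower bounds place no restriction on the algorithm. Quasi-Newton updates, covariance matrix adaptation and other surrogate models therefore cannot improve the worst-case number of evaluations by more than a constant factor. Under multiplicative noise, a method that never estimates the Hessian is optimal as long as $KL\le d$. Beyond that point, the extra cost of ill-conditioning grows only logarithmically in $K$, with a coefficient of order $d^3$.

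**Further work.** Our bounds use only the extreme eigenvalues, and a formula for a prescribed spectrum remains open. For $z=2$, the two bounds separate when $\varepsilon$ is far below $\exp(-e^{\sqrt d})$. Algorithm 1 needs to know $z$, $\gamma$ and $\kappa$, and METRIC is computationally expensive. It would be useful to remove these limitations while keeping the same number of evaluations.

## Appendix A. Summary of Notations

| Symbol | Meaning |
|---|---|
| $F,\ F^*,\ x^*$ | expected objective, its minimum, a minimizer |
| $\kappa,\ \gamma,\ z$ | conditioning, variation of the Hessian, noise exponent |
| $N_z,\ \mathcal C_z$ | optimal number of evaluations, and its order (Eq. 3) |
| $K,\ L,\ X,\ \Lambda$ | quantities defined in Section 1.4 |
| $A,\ \mu,\ \eta$ | metric, its resolution, current bound on the simple regret |
| $B,\ \theta,\ r=u-Bw$ | hidden map, hidden target, residual from the valley |
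| $\Sigma,\ M,\ p$ | observer's matrix, number of positive tests, marking probability |
| $U_t,\ V_t,\ P_t$ | subspaces set aside, projection on $V_t^\perp$ |

## Appendix B. Proofs of Section 3.2

The *record* consists of the algorithm's random seed and of the marks, test results and evaluations so far. It determines the search points, $\Sigma$ and $U_t$.

For a fixed outcome, the density of an evaluation is a smooth function of its mean $q\ge0$; for $z=2$ we extend it by zero at $q=0$. Evaluations with $q=0$ almost surely do not occur. Indeed, the prior law of the minimizer has no atom, and by induction the posterior law is absolutely continuous with respect to it.

**Lemma B.1 (Prior).** *For $1\le m\le m'$, there is a Lipschitz probability density $\varpi$ on $\mathbb R^{m'\times m}$, supported on $\{\|B\|_{\rm op}\le1\}$, such that $\mathbb E\|\nabla\log\varpi(B)\|_F^2\le480\,m'^2m$.*

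**Proof:** Let $\phi$ be the density of a matrix with independent $\mathcal N(0,1/(16m'))$ entries. Under $\phi$, we have $\mathbb E\|B\|_{\rm op}\le(\sqrt{m'}+\sqrt m)/(4\sqrt{m'})\le1/2$ (Davidson and Szarek, 2001). Thus $\|B\|_{\rm op}\le3/4$ with probability at least $1/3$.

Let $g(B)$ be $4(1-\|B\|_{\rm op})$ clipped to $[0,1]$, and let $\varpi$ be proportional to $g^2\phi$. The normalizing integral is at least $1/3$, and $\|\nabla g\|_F\le4$. Therefore
$$\mathbb E\|\nabla\log\varpi\|_F^2\le3\int\|2\nabla g-16m'gB\|_F^2\,\phi\le6(64+16m'^2m)\le480\,m'^2m.\qquad\square$$

**Lemma B.2 (Cost of shrinking $\Sigma$).** *Let $B$ have the density of Lemma B.1, with $m'\ge d/2$ and $d$ large enough. Consider the functions of Step 1, or the functions of Step 5 for $z=2$. For any $\delta_0\le1$, the observer of Step 2 satisfies Eq. 11 with an absolute constant $C_1$.*

**Proof:** Condition on $\theta$ and on the seed. We stop the process at the $M_0$-th positive test, prove a bound independent of $M_0$, and let $M_0\to\infty$. This also shows that the tests terminate almost surely.

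Let $\mathcal L(B)$ be $\varpi(B)$ times the likelihood of the current record. Put
$$Z=\nabla_B\log\mathcal L\in\mathbb R^{m'\times m},\qquad\Phi=\operatorname{tr}(Z\Sigma Z^\top)\ge0.$$
Initially, $\mathbb E\Phi\le480\delta_0m'^2m$.

*Increases of $\Phi$.* Each test or evaluation adds its score to $Z$. This score has mean zero given $B$ and the past. Hence $\mathbb E\Phi$ increases by the expected value of $\operatorname{tr}(\Delta Z\,\Sigma\,\Delta Z^\top)$, where $\Delta Z$ is the score.

For a test, let $s=\|r\|^2/w^\top\Sigma w$. Then $\nabla_Bs=-2rw^\top/w^\top\Sigma w$, and $\operatorname{tr}(\nabla_Bs\,\Sigma\,\nabla_Bs^\top)=4s$. We have $h'^2=\pi^2h(1-h)$ on $[1,2]$, and $h'=0$ elsewhere. The conditional increase is thus at most $8\pi^2<80$. The expected number of tests is at most $\mathbb EM+np+1$.

For an evaluation, $\nabla_BF=-(\partial_rF)w^\top$. By Eq. 9, which holds for both families, the conditional increase is at most
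$$16\,q^{-z}a^2\|r\|^2\,w^\top\Sigma w\le16\,a^{2-z}\|r\|^{2-2z}\,w^\top\Sigma w.$$
If $z\le1$, this is at most $512p$, because $\|r\|^2\le8$ and $w^\top\Sigma w\le4$ on $\mathcal D$. If $z=2$, every point is marked, so $w^\top\Sigma w\le\|r\|^2$ at the time of the evaluation. The increase is then at most $16=16p$, wherever the point lies.

*Decreases of $\Phi$.* Let $\mathcal E_i$ be the event that an $i$-th positive test occurs. Consider $u,w,\Sigma,Z$ just after this test and before the update. Eq. 10 lowers $\Phi$ by
$$\Delta_i=\frac{\|Z\Sigma w\|^2}{2w^\top\Sigma w}.$$

Fix a record ending with this test. Then $u,w,\Sigma$ are fixed, and $\mathcal L$ is Lipschitz with compact support. The vector field
$$B\mapsto\frac{(u-Bw)(\Sigma w)^\top}{w^\top\Sigma w}$$
has divergence $-m'$. Integrating by parts against $\mathcal L$, and then over such records, gives
$$m'\,\mathbb P(\mathcal E_i)=\mathbb E\Big[\mathbf 1_{\mathcal E_i}\frac{r^\top Z\Sigma w}{w^\top\Sigma w}\Big].$$
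A positive test implies $\|r\|^2\le2w^\top\Sigma w$. The integrand is therefore at most $2\sqrt{\Delta_i}$ in absolute value. This is square integrable because $\Delta_i\le\Phi$, which justifies exchanging the integrals. By the Cauchy–Schwarz inequality,
$$\mathbb E[\mathbf 1_{\mathcal E_i}\Delta_i]\ge\frac{m'^2}4\,\mathbb P(\mathcal E_i).$$

*Balance.* Since $\Phi$ remains nonnegative, summing over $i$ gives
$$\frac{m'^2}4\,\mathbb EM\le480\delta_0m'^2m+80(\mathbb EM+np+1)+512np.$$
For $m'^2\ge640$, the term $80\,\mathbb EM$ is absorbed in the left side, and Eq. 11 follows. $\square$

**Lemma B.3 (Alignment with a random direction).** *Suppose that $F$ depends smoothly on a vector $\vartheta$, uniform on a sphere centered at $0$ in $\mathbb R^m$, all other parameters being fixed. Suppose that, given the past, only the evaluations have a law depending on $\vartheta$. Let $V_0\subset\dots\subset V_{n+1}$ be subspaces, where $V_0$ is fixed, $V_t$ is determined by the record before evaluation $t$, and $V_{n+1}$ by the whole record. Let $P_t$ be the projection on $V_t^\perp$, let $1\le k<m$, and put*
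$$\mathcal G_t=\{\dim V_t\le k,\ \|P_t\vartheta\|^2\ge\|\vartheta\|^2/2\},\qquad\mathcal I=\mathbb E\sum_{t\le n}\mathbf 1_{\mathcal G_t}\,q_t^{-z}\,\|P_t\vartheta\wedge P_t\nabla_\vartheta q_t\|^2.$$
*Then*
$$\mathbb P(\mathcal G_{n+1}^c)\le\mathbb P(\dim V_{n+1}>k)+\frac{2(k+\sqrt{\mathcal I})}{m-k}.$$

**Proof:** Rescaling $\vartheta$ does not change $\mathcal I$, so we assume $\|\vartheta\|=1$. We may also assume $\mathcal I<\infty$. Build the subspaces from $\{0\}$ by inserting orthonormal vectors $e_1,e_2,\dots$ one at a time, and let $P$ be the projection on the current orthogonal complement.

Let $Z$ be the sum of the scores, with respect to $\vartheta$, of the past evaluations at which $\mathcal G_t$ held. Put
$$\Omega=\vartheta Z^\top-Z\vartheta^\top,\qquad\Psi=\tfrac12\|P\Omega P\|_F^2.$$
Initially $\Psi=0$. The scores are conditionally centered, so the evaluations increase $\mathbb E\Psi$ by $\mathcal I$ in total. Inserting $e_i$ replaces $P$ by $P'=P-e_ie_i^\top$. As $\Omega$ is antisymmetric, this lowers $\Psi$ by $D_i^2$, where $D_i=\|P'\Omega e_i\|$. Therefore
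$$\mathbb E\sum_iD_i^2\le\mathcal I.\tag{22}$$

For $i\le k$, let $\mathcal E_i$ be the event that $e_i$ is inserted and that $\|P\vartheta\|^2\ge1/2$ just before. On this event $\mathcal G_t$ held at all earlier evaluations, so $Z$ is the full score of the record.

Fix the record at this insertion. Write $e=e_i$, and let $e'$ be a unit vector in the range of $P'$. Rotations in the plane of $e$ and $e'$ preserve both the uniform measure and $\|P\vartheta\|$. Their generator is $\langle\vartheta,e'\rangle\partial_e-\langle\vartheta,e\rangle\partial_{e'}$. Apply it to the product of $\langle\vartheta,e\rangle\langle\vartheta,e'\rangle$ and the likelihood. The result has integral zero over $\{\|P\vartheta\|^2\ge1/2\}$. Integrating also over the records,
$$\mathbb E\Big[\mathbf 1_{\mathcal E_i}\Big(\langle\vartheta,e'\rangle^2-\langle\vartheta,e\rangle^2+\langle\vartheta,e\rangle\langle\vartheta,e'\rangle\,e'^\top\Omega e\Big)\Big]=0.$$

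Sum over an orthonormal basis $e'$ of the range of $P'$, which has dimension $m-i\ge m-k$. This gives
$$(m-k)\,\mathbb E\big[\mathbf 1_{\mathcal E_i}\langle\vartheta,e_i\rangle^2\big]\le1+\mathbb E\big[\mathbf 1_{\mathcal E_i}|\langle\vartheta,e_i\rangle|\,D_i\big].$$
Now sum over $i\le k$. Since $\sum_i\langle\vartheta,e_i\rangle^2\le1$, the Cauchy–Schwarz inequality and Eq. 22 give
$$\mathbb E\sum_{i\le k}\mathbf 1_{\mathcal E_i}\langle\vartheta,e_i\rangle^2\le\frac{k+\sqrt{\mathcal I}}{m-k}.$$

Suppose that $\mathcal G_{n+1}$ fails while $\dim V_{n+1}\le k$. Then $\mathcal E_i$ holds for every insertion up to and including the one that brings $\|P\vartheta\|^2$ below $1/2$. The sum on the left thus exceeds $1/2$, and Markov's inequality completes the proof. $\square$
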